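\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Limits of acceleration for second order forward-backward dynamical systems in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We ask whether inertia accelerates the second order forward-backward dynamical system for minimizing the sum of a proper, convex and lower semicontinuous function and a convex function with $L$-Lipschitz continuous gradient. For constant relaxation $\lambda$ and any step size $\eta$, we show that the constant damping needed to guarantee convergence is $\sqrt\lambda\,\eta L/\sqrt{1+\eta L}$, up to absolute factors. Below this threshold, trajectories can diverge exponentially for a strongly convex problem in $\R^4$. Hence, in normalized time and for large condition numbers $\kappa$, the best worst-case exponential rate with constant parameters has order $1/\kappa$, in contrast to the order $1/\sqrt\kappa$ of the heavy ball system. For a constant step size $\eta\le2/L$ we also treat arbitrary nonnegative damping functions and bounded nonnegative relaxation functions fixed in advance. The worst-case objective error at time $T$ is then at least of order $1/(T\ln T)$, and every exponential estimate with a constant polynomial in $\kappa$ has rate $O(\ln^2\kappa/\kappa)$.

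\section{Introduction and preliminaries}\label{sec1}

This paper is concerned with the optimization problem
\begin{equation}\label{pb}
\min_{x\in{\cal H}}\ f(x)+g(x),
\end{equation}
posed in a real Hilbert space ${\cal H}$. Here $f:{\cal H}\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $g:{\cal H}\to\R$ is convex with $L$-Lipschitz continuous gradient. We want to know how fast \eqref{pb} can be solved by the dynamical system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\ddot x(t)+\gamma(t)\dot x(t)+\lambda(t)\Big[x(t)-\prox_{\eta f}\big(x(t)-\eta\nabla g(x(t))\big)\Big]=0\\
x(0)=u_0,\ \dot x(0)=v_0.
\end{array}\right.
\end{equation}
The step size $\eta>0$ is a constant, the damping $\gamma:[0,+\infty)\to[0,+\infty)$ is locally integrable, and the relaxation $\lambda:[0,+\infty)\to[0,\overline\lambda]$ is measurable, where $\overline\lambda>0$.

When $f$ is the indicator function of a closed convex set $C$, the equation becomes
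\begin{equation}\label{gp}
\ddot x(t)+\gamma(t)\dot x(t)+\lambda(t)\Big[x(t)-P_C\big(x(t)-\eta\nabla g(x(t))\big)\Big]=0.
\end{equation}
With constant parameters it goes back to Antipin \cite{ant} and to Attouch and Alvarez \cite{aa}. The general system is due to Bo\c t and Csetnek, who proved weak convergence of its trajectories in \cite{bc16}. In \cite{bc18}, from which our work starts, they obtained $\|x(t)-x^*\|^2=O(\exp(-t))$ for suitable $\gamma$, $\lambda$ and $\eta$, assuming that $f+g$ is $\rho$-strongly convex with minimizer $x^*$.

For constant parameters, the convergence conditions in \cite{aa,bc16,bc18} all imply $\gamma^2>\lambda$. A condition of this kind is necessary when the bracket in \eqref{sys} is replaced by a general cocoercive operator \cite{am}. The example showing this is built from a rotation, so it says nothing about minimization problems.

Indeed, for $f=0$ and $\lambda\equiv1$ one gets the heavy ball system
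\begin{equation}\label{hb}
\ddot x(t)+\gamma(t)\dot x(t)+\eta\nabla g(x(t))=0,
\end{equation}
which converges for every constant $\gamma>0$ \cite{alv} and is fastest when the damping is small. Let $\eta=1/L$ and $\kappa:=L/\rho$. Then $\gamma=2/\sqrt\kappa$ gives an exponential rate of order $1/\sqrt\kappa$ (see \cite{wrj}, and \cite{pt} for exact rates), while $\gamma(t)=3/t$ gives the objective error $O(1/t^2)$ without strong convexity \cite{sbc}. The latter rate extends to the differential inclusion governed by a convex subdifferential \cite{aad}. One might therefore expect that a finer analysis, or better functions $\gamma$ and $\lambda$, would give accelerated rates for \eqref{sys} as well.

We show that this expectation is wrong. Since a change of the time scale can produce any rate, time must be normalized. The worst-case Lipschitz constant of the force in \eqref{sys} has order $\overline\lambda(1+\eta L)$, so the natural unit of time, comparable to one iteration of an algorithm, is $(\overline\lambda(1+\eta L))^{-1/2}$. In this unit the rate obtained in \cite{bc18} is $O(1/\kappa^2)$, because its hypotheses force $\lambda$ to be at least of order $\kappa^4$.

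In Section \ref{sec2} the parameters are constant and the step size is arbitrary. We prove that the threshold for convergence lies, up to absolute factors, at
$$\gamma=\sqrt\lambda\,\frac{\eta L}{\sqrt{1+\eta L}}$$
(Theorems \ref{conv} and \ref{div}). Thus small damping is admissible, but only with a proportionally small step size. This cancels the benefit of inertia: for $\kappa\ge400$, the best normalized worst-case rate has exact order $1/\kappa$ (Theorem \ref{const} and Remark \ref{tight}).

In Section \ref{sec3} we assume $\eta\le2/L$ and allow all functions $\gamma$ and $\lambda$ as above, with no monotonicity or continuity requirement. They may depend on $L$, $\rho$ and the time horizon, but not on the trajectory. Already for \eqref{gp} we obtain the following.
\begin{itemize}
\item A worst-case estimate $\|x(t)-x^*\|\le M\exp(-rt)\|u_0-x^*\|$ for trajectories starting at rest forces the normalized rate to be $O(\ln(2M)\ln(M\kappa)/\kappa)$ (Theorem \ref{strong}).
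\item The worst-case objective error at normalized time $T$ is at least of order $L\|u_0-x^*\|^2/(T\ln T)$ (Theorem \ref{convex}).
\item For constant relaxation and any damping that tends to zero, some convex problem in $\ell^2$ has an unbounded trajectory (Theorem \ref{vanish}).
\end{itemize}
The first two bounds are optimal up to their logarithmic factors.

The closest earlier results concern the discrete heavy ball method for smooth functions. Goujaud, Taylor and Dieuleveut \cite{gtd} showed that it does not accelerate with constant parameters (see \cite{fhda} for dimension one). Ma and Zhang \cite{mz} ruled out Nesterov's rate for parameter sequences fixed in advance. These obstructions come from discretization and are absent from \eqref{hb}. Ours is present in continuous time and comes from the splitting: the forward-backward operator is a composition of two gradients but need not be a gradient, so it can feed energy into the motion. Systems that evaluate this operator at an extrapolated point can accelerate, as shown by Ozaslan and Jovanovi\'c \cite{oj}; they are not of the form \eqref{sys}.

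As in \cite{gtd}, we prescribe a trajectory first and construct the problem afterwards. The use of one new coordinate at each stage is familiar from complexity lower bounds \cite{ny} and from Hundal's example for alternating projections \cite{hun}.

We close this section with some notation; standard facts of convex analysis can be found in \cite{bau}. For $L>0$ and $0\le\rho\le L$, let ${\cal P}(L,\rho)$ be the class of pairs $(f,g)$ as in \eqref{pb} such that $f+g-\frac\rho2\|\cdot\|^2$ is convex and $f+g$ has a minimizer $x^*$. We write
$$G(x):=x-\prox_{\eta f}(x-\eta\nabla g(x)),\qquad z(t):=x(t)-G(x(t)),\qquad s:=\eta L,\qquad \mu:=\eta\rho.$$
The operator $G$ is $\max\{2,s\}$-Lipschitz continuous. Hence there is a unique function $x$ such that $x$ and $\dot x$ are locally absolutely continuous and \eqref{sys} holds almost everywhere (see also \cite{bc16}). We call it the \emph{trajectory}.

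Replacing $(f,g,\eta)$ by $(\eta f,\eta g,1)$ leaves $G$ unchanged. Passing to the time $\overline\lambda^{1/2}t$ replaces $(\gamma,\lambda)$ by $(\gamma/\overline\lambda^{1/2},\lambda/\overline\lambda)$. In all proofs we therefore assume that
\begin{equation}\label{norm}
\eta=1,\qquad \overline\lambda=1,\qquad L=s,\qquad \rho=\mu,
\end{equation}
with $\lambda\equiv1$ when the relaxation is constant. Finally, $a_+:=\max\{a,0\}$ and $|x\wedge y|:=(\|x\|^2\|y\|^2-\ip xy^2)^{1/2}$.

\section{Convergence rates for constant parameters}\label{sec2}

Throughout this section $\gamma$ and $\lambda>0$ are constants. We begin with a convergence condition that allows arbitrarily small values of $\gamma^2/\lambda$. For small damping, the proof uses the forward-backward envelope of \cite{pb}. For large damping it follows the approach of \cite{ant,bc16}.

\begin{theorem}\label{conv}
Let $(f,g)\in{\cal P}(L,\rho)$ and let $\gamma,\lambda,\eta>0$ satisfy
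$$\gamma\ge10\sqrt\lambda\,\frac{\eta L}{\sqrt{1+\eta L}}.$$
Then every trajectory of \eqref{sys} converges weakly to a minimizer of $f+g$. If $\rho>0$, then
$$\|x(t)-x^*\|^2=O(\exp(-rt)),\quad\mbox{where}\quad r:=\frac1{15}\min\left\{\gamma,\frac{\lambda\eta\rho}{(1+\eta L)\gamma}\right\}.$$
\end{theorem}

\begin{proof}
Fix a minimizer and translate it to $0$. Moving a linear term from $g$ to $f$ and adding constants does not affect $G$. We may thus assume $f(0)=g(0)=0$ and $\nabla g(0)=0$, so that $f,g\ge0$. Write $v=\dot x$, $p=\nabla g(x)$ and $G=G(x)$. Then $\dot v=-\gamma v-G$ and $\|\dot p\|\le s\|v\|$ almost everywhere.

\emph{Case 1: $\gamma^2<4(1+s)$.} The hypothesis gives $s<1/4$, $\gamma^2<5$ and $s\le a:=\gamma/8$. Put
$$\varphi:=\min_y\Big\{g(x)+\ip p{y-x}+f(y)+\tfrac12\|y-x\|^2\Big\}.$$
The minimum is attained at $z$. The descent lemma bounds it from below. Comparing it with the value of the $1$-strongly convex function in braces at $y=0$ bounds it from above. This yields
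\begin{equation}\label{env}
\tfrac\mu2\|z\|^2+\tfrac38\|G\|^2\le(f+g)(z)+\tfrac38\|G\|^2\le\varphi\le\ip Gx-\tfrac12\|G\|^2.
\end{equation}
Moreover, $\varphi=g(x)-\frac12\|p\|^2+f_1(x-p)$, where $f_1$ is the Moreau envelope of $f$ and $\nabla f_1(x-p)=G-p$. Therefore $\dot\varphi=\ip G{v-\dot p}$. Define
$$N:=\tfrac12\|v\|^2+\varphi+\tfrac{\gamma^2}{16}\|x\|^2,\qquad E:=N+a\ip{G+x}v.$$
By Young's inequality and \eqref{env},
$$a|\ip{G+x}v|\le\tfrac14\|v\|^2+\tfrac{\gamma^2}{32}\big(\|G\|^2+\|x\|^2\big)\le\tfrac12N,$$
so $N/2\le E\le3N/2$. Using \eqref{env}, $\|\dot G\|\le2\|v\|$ and $s/a+\gamma\le4$, we get almost everywhere
\begin{align*}
\dot E&=-\gamma\|v\|^2-\ip G{\dot p}+a\big(\ip{\dot G}v-\gamma\ip Gv-\|G\|^2+\|v\|^2-\ip Gx\big)\\
&\le a\big(-5\|v\|^2+4\|G\|\|v\|-\tfrac32\|G\|^2-\varphi\big)\le-a\big(\|v\|^2+\tfrac12\|G\|^2+\varphi\big).
\end{align*}
If $\mu>0$, then $\|x\|^2\le2\|z\|^2+2\|G\|^2\le4\varphi/\mu$. Hence $N\le(1+\frac{\gamma^2}{4\mu})(\|v\|^2+\varphi)$ and
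$$\dot E\le-\frac{\gamma\mu}{3(4\mu+\gamma^2)}E\le-rE.$$

\emph{Case 2: $\gamma^2\ge4(1+s)$.} From $G-p\in\partial f(z)$ we get $f(z)\le\ip{G-p}{x-G}$. Since $\ip px\ge g(x)$, it follows that
\begin{equation}\label{mon}
\|G\|^2+f(z)+g(x)\le\ip G{x+p}.
\end{equation}
This time define
$$\psi:=\tfrac12\|x\|^2+g(x),\qquad N:=\psi+\tfrac12\|v\|^2,\qquad E:=N+\tfrac1\gamma\ip{x+p}v.$$
As $\|x+p\|^2\le2(1+s)\psi\le\gamma^2\psi/2$, we again have $N/2\le E\le3N/2$. By \eqref{mon},
$$\gamma\dot E\le(1+s-\gamma^2)\|v\|^2+\gamma\|G\|\|v\|-\|G\|^2-f(z)-g(x)\le-D,$$
where $D:=\frac12\|v\|^2+\frac12\|G\|^2+f(z)+g(x)$. The descent lemma and $\|p\|^2\le2sg(x)$ give
\begin{equation}\label{val}
\tfrac\mu2\|z\|^2\le(f+g)(z)\le f(z)+2g(x)+s\|G\|^2\le2(1+s)D.
\end{equation}
If $\mu>0$, then $N\le\|z\|^2+2D\le6(1+s)D/\mu$, and $\dot E\le-rE$ follows.

In both cases the exponential estimate is obtained by integration. Now let $\mu\ge0$ be arbitrary. In both cases $E$ is nonincreasing, $x$ and $v$ are bounded, and $v$ and $G$ are square integrable. Being Lipschitz continuous in $t$, both $v$ and $G$ tend to $0$. By \eqref{env}, or by \eqref{mon} and \eqref{val}, we have $(f+g)(z(t))\to0$, and every term of $E$ other than the multiple of $\|x\|^2$ tends to $0$. Thus $\|x(t)-x^*\|$ converges for every minimizer $x^*$, and every weak sequential cluster point of $x$ is a minimizer. Opial's lemma completes the proof.
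\end{proof}

The next theorem shows that only the factor $10$ in this condition can be improved, even for well conditioned problems.

\begin{theorem}\label{div}
There is an absolute constant $c_0>0$ with the following property. Let $L,\lambda,\eta>0$ and
$$0\le\gamma\le r:=c_0\sqrt\lambda\,\frac{\eta L}{\sqrt{1+\eta L}}.$$
Then there are a pair $(f,g)\in{\cal P}(L,L/400)$ on $\R^4$ and a trajectory of \eqref{sys} such that $\|x(t)-x^*\|=\sqrt2\exp(rt)$ for every $t\ge0$.
\end{theorem}

\begin{proof}
Identify $\R^4$ with $\mathbb C^2$ and put
$$\phi(x):=\sqrt2\,\frac{\im(x_1^2\overline{x_2})}{\|x\|},\qquad\phi(0):=0.$$
This function is positively homogeneous of degree two and smooth away from $0$, so its gradient is Lipschitz continuous. Differentiation in polar coordinates gives
\begin{equation}\label{grad}
\nabla\phi(x)=(id_1x_1,id_2x_2)\quad\mbox{for }x=R(e^{i\theta},e^{2i\theta}),\ R>0,\quad\mbox{where }(d_1,d_2):=(2,-1).
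\end{equation}
Choose $q\in\R$ and $\omega>0$ by
$$(q,\omega^2):=\begin{cases}\big(1-\frac1{10}\min\{s,1\},\ \frac15\big)&\mbox{if }s\le20,\\[2pt]\big(-\frac s2,\ \frac s{10}\big)&\mbox{if }s>20.\end{cases}$$
In both cases $(1-j^2\omega^2)/q\in[\frac1{10},\frac9{10}]$ for $j=1,2$.

The intended trajectory is $x_j(t)=\exp((r+ij\omega)t)$, $j=1,2$. With $\Gamma:=\gamma+2r$ and $A:=1+\gamma r+r^2$, it satisfies
\begin{equation}\label{tau}
\ddot x_j+\gamma\dot x_j+x_j=\tau_jx_j,\qquad\tau_j:=A-j^2\omega^2+ij\omega\Gamma.
\end{equation}
Set
$$b:=\frac{5q\Gamma}{6\omega},\qquad b':=\frac43q\omega\Gamma-bA,\qquad q_j:=q+ibd_j,\qquad p_j:=\re\frac{\tau_j}{q_j}.$$
The numbers $b$ and $b'$ are chosen so that, as substitution shows,
\begin{equation}\label{match}
\im(\tau_j\overline{q_j})=jq\omega\Gamma-bd_j(A-j^2\omega^2)=b'd_j\qquad(j=1,2).
\end{equation}
Define
$$g(x):=\frac{1-q}2\|x\|^2-b\,\phi(x),\qquad\chi(y):=\frac{p_1|y_1|^2+p_2|y_2|^2}2+b'\phi\Big(\frac{y_1}{q_1},\frac{y_2}{q_2}\Big).$$

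In both cases we have $|q|\ge\max\{\omega^2,9/10\}$, $\Gamma/\omega=O(c_0)$ and $0\le A-1\le\Gamma^2$. For $s\le20$ we also have $\Gamma\le15c_0\min\{s,1\}$. Consequently, with absolute implied constants,
$$b=O(c_0)\min\{|q|,1-q\},\qquad b'=O(c_0)q^2,\qquad p_j=\frac{1-j^2\omega^2}q+O(c_0).$$
For small $c_0$, the function $g$ is therefore strongly convex with modulus $(1-q)/2\ge s/400$, and $\nabla g$ has Lipschitz constant at most $3(1-q)/2\le s$. Since $|q_j|\ge|q|$, the function $\chi$ is convex and $\nabla\chi$ is nonexpansive. Hence $f:=\chi^*-\frac12\|\cdot\|^2$ is proper, convex and lower semicontinuous, and $\prox_f=(\partial\chi^*)^{-1}=\nabla\chi$. As $G(0)=0$, the minimizer of $f+g$ is $0$.

Along the intended trajectory, \eqref{grad} shows that $y=x-\nabla g(x)$ has components $y_j=q_jx_j$. By \eqref{grad} and \eqref{match}, the components of $\prox_f(y)$ are
$$p_jy_j+\frac{ib'd_jx_j}{\overline{q_j}}=\Big(p_j+\frac{ib'd_j}{|q_j|^2}\Big)y_j=\frac{\tau_j}{q_j}y_j=\tau_jx_j.$$
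In view of \eqref{tau}, the curve $x$ solves \eqref{sys}.
\end{proof}

We can now rule out acceleration for all constant parameters.

\begin{theorem}\label{const}
Let $\rho>0$ and $\kappa=L/\rho\ge400$, and let $\gamma\ge0$ and $\lambda,\eta>0$ be arbitrary constants. Then there are a pair $(f,g)\in{\cal P}(L,\rho)$ in dimension at most four and a trajectory of \eqref{sys} with $u_0\ne x^*$ such that
$$\|x(t)-x^*\|\ge\|u_0-x^*\|\exp\left(-\frac{2\sqrt{\lambda(1+\eta L)}}{c_0\kappa}\,t\right)\quad\mbox{for every }t\ge0.$$
\end{theorem}

\begin{proof}
By Theorem \ref{div} we may assume $\gamma>c_0s/\sqrt{1+s}$. Take $f=0$ and $g=\frac\mu2|\cdot|^2$ on $\mathbb C$. Let $\zeta$ be a root of $\zeta^2+\gamma\zeta+\mu=0$ with largest real part. Then $\exp(\zeta t)$ is a trajectory and $-\re\zeta\le2\mu/\gamma\le2\sqrt{1+s}/(c_0\kappa)$.
\end{proof}

\begin{remark}\label{tight}
Let $\lambda=1$ and $v_0=0$.

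(a) For $\eta=1/L$ and $\gamma=8$, Case 2 in the proof of Theorem \ref{conv} gives
$$\|x(t)-x^*\|^2\le4\|u_0-x^*\|^2\exp\Big(-\frac t{240\kappa}\Big).$$
Thus the order $1/\kappa$ is attained, with strong convexity required only of the sum $f+g$.

(b) For $\eta=1/(10L)$ and $\gamma=1$ we are in Case 1. In the notation used there, the function $E_0:=\frac12\|v\|^2+\varphi+a\ip Gv$ satisfies
$$\dot E_0\le a\big(-6\|v\|^2+4\|G\|\|v\|-\|G\|^2\big)\le0\quad\mbox{and}\quad\tfrac12\varphi\le E_0\le\tfrac32(\|v\|^2+\varphi).$$
Hence $tE_0(t)\le\int_0^tE_0\le12E(0)\le7\|u_0-x^*\|^2$. In the original units this gives, also for $\rho=0$,
$$(f+g)(z(t))-(f+g)(x^*)\le\frac{140L\|u_0-x^*\|^2}t.$$
\end{remark}

\section{Lower bounds for variable damping and relaxation}\label{sec3}

We turn to the system \eqref{gp} with arbitrary functions $\gamma$ and $\lambda$. The preceding argument does not suffice here, since one could alternate long undamped phases with strongly damped ones. We will show that a single long undamped phase, wherever it lies, can be used to drive the trajectory far from the solution.

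The trajectory will move like a billiard ball in a convex cone. While it penetrates a face, the projection discards the normal component of $\nabla g$ and keeps the tangential one. We use this to gain angular momentum in each collision.

The penetration depth will obey the scalar equation
\begin{equation}\label{hill}
Y''+qY=0,
\end{equation}
where $q\ge0$ is a measurable, locally bounded function of a variable $\sigma$. We call $[\sigma^-,\sigma^+]$ an \emph{arch} if $\sigma^+$ is the first zero after $\sigma^-$ of the solution with $Y(\sigma^-)=0$ and $Y'(\sigma^-)=1$. The number $-Y'(\sigma^+)>0$ is the \emph{restitution} of the arch. The first lemma provides many arches with a small total loss.

\begin{lemma}\label{osc}
Let $0\le q\le9$ on a compact interval $I$ of length $|I|$.
\begin{enumerate}
\item[(i)] If a solution of \eqref{hill} has no zero in the interior of $I$, then $\int_Iq\le20$.
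\item[(ii)] If $n\ge1$ is an integer and $\int_Iq>20(n+1)$, then $I$ contains $n$ consecutive arches whose restitutions have product at least $|I|^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that the solution $Y$ is positive in the interior, hence concave. At distance at least $1$ from both endpoints, concavity gives $|Y'/Y|\le1$. Since $(-Y'/Y)'\ge q$, this part of $I$ contributes at most $2$ to the integral. The rest contributes at most $18$.

(ii) Take two solutions with Wronskian $1$ and write $Y_1+iY_2=Ae^{i\vartheta}$ with $A>0$. After a rotation, $\vartheta=0$ at the left endpoint. We have $A^2\vartheta'=1$, so we can regard $A$ as a function of $\vartheta$. By (i), applied to $A\sin\vartheta$, the phase reaches $(n+1)\pi$ within $I$.

The solution $A(\vartheta_0)A(\vartheta)\sin(\vartheta-\vartheta_0)$ shows that the phase interval $[\vartheta_0,\vartheta_0+\pi]$ is an arch with restitution $A(\vartheta_0)/A(\vartheta_0+\pi)$. By Sturm's comparison theorem, every arch has length at least $\pi/3$. Hence
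$$\int_0^\pi A^2\,d\vartheta\ge1,\qquad\int_{n\pi}^{(n+1)\pi}A^2\,d\vartheta\le|I|.$$
Therefore $A(\vartheta_0)/A(\vartheta_0+n\pi)\ge|I|^{-1/2}$ for some $\vartheta_0\in[0,\pi]$. Take the $n$ consecutive arches starting at this phase.
\end{proof}

The following lemma is the core of the construction. We denote by $e_0,e_1,\dots$ the canonical basis of $\R^{n+2}$, or of $\ell^2$ if $n=\infty$.

\begin{lemma}\label{chain}
Let $q\ge0$ be measurable and locally bounded on an interval $\Sigma$ with least element $\sigma_0$. Let $0<\varepsilon\le1/12$ and $J_0>0$. Let $I_k=[\sigma_k^-,\sigma_k^+]\subseteq\Sigma$, $k=1,2,\dots$, be $n\le\infty$ arches with $\sigma_k^+\le\sigma_{k+1}^-$, whose restitutions $r_k$ satisfy $(1+\varepsilon/8)r_k\ge1$. If $n=\infty$, assume that $\sigma_k^+\to\sup\Sigma\notin\Sigma$.

Then there are an intersection $C$ of $n$ closed half-spaces with $0$ on their boundaries, and a convex function $h\ge0$ which is positively homogeneous of degree two and has $36\varepsilon$-Lipschitz continuous gradient, such that the solution of
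\begin{equation}\label{red}
X''+q\big[X-P_C(X-\nabla h(X))\big]=0,\qquad X(\sigma_0)=e_0,\quad X'(\sigma_0)=J_0e_1
\end{equation}
and the cone $K:=C\cap\{h=0\}$ have the following properties.
\begin{enumerate}
\item[(i)] All coordinates of $X$ are nonnegative. Outside the interiors of the arches, $X$ lies in $K$, moves with constant velocity and satisfies $\ip X{X'}\ge0$.
\item[(ii)] At $\sigma_k^+$ one has $|X\wedge X'|\ge J_0\prod_{j\le k}\big((1+\varepsilon/8)r_j\big)^{1/4}$.
\item[(iii)] If $n=0$ or $J_0(\sigma_1^+-\sigma_0)\le1$, then $e_0-\xi e_1\in K$ for every $\xi\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n=0$ take $C=\R^2$ and $h=0$. Otherwise we first construct a continuously differentiable curve $X$, and then $C$ and $h$.

\emph{Step 1: the curve.} Put $\sigma_0^+:=\sigma_0$. Assume that at $\sigma_{k-1}^+$
\begin{equation}\label{inv}
\begin{gathered}
X=\alpha a_k+\beta e_k,\qquad X'=\alpha'a_k+\beta'e_k,\\
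\alpha>0,\qquad\alpha'\ge0,\qquad\beta\ge0,\qquad J:=\alpha\beta'-\alpha'\beta>0,
\end{gathered}
\end{equation}
where $a_k\in\spn\{e_0,\dots,e_{k-1}\}$ is a unit vector with nonnegative coordinates. For $k=1$ this holds with $a_1=e_0$. Note that \eqref{inv} implies $\beta'>0$, $\ip X{X'}\ge0$ and $J=|X\wedge X'|$. Continue $X$ with constant velocity up to $\sigma_k^-$, or to the end of $\Sigma$ if $k=n+1$. This preserves \eqref{inv} and $J$, and it increases $\beta/\alpha$.

At $\sigma_k^-$ write $X=Rp$ and $X'=R'p+(J/R)u_k$, where $R>0$, $R'\ge0$ and
$$p=a_k\cos\varphi_k+e_k\sin\varphi_k,\qquad u_k=-a_k\sin\varphi_k+e_k\cos\varphi_k,\qquad0\le\varphi_k<\pi/2.$$
On $I_k$ put
$$\ell(\sigma):=R+R'(\sigma-\sigma_k^-),\qquad\hat r:=r_k\,\ell(\sigma_k^+)/R\ge r_k.$$
Let $\varepsilon_k:=\varepsilon$ if $\hat r\le2$, and $\varepsilon_k:=0$ otherwise. Let $Y$ and $Z$ solve
$$Y''=-qY,\qquad Z''=\varepsilon_kqB,\qquad B:=(Y-Z/4)_+,$$
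both with value $0$ and derivative $1$ at $\sigma_k^-$. On $I_k$ the function $Y$ is concave and $Z$ is convex, so $0\le B\le Y\le Z$.

For a function $F$ write $[F]:=(\ell F'-\ell'F)/R$. Then $[F]'=\ell F''/R$, and $[F]$ has the sign of $(F/\ell)'$. Thus $[Y]$ decreases from $1$ to $-\hat r$, while $[Z]$ increases from $1$ to a value $\zeta$. We claim that
\begin{equation}\label{kick}
\zeta\ge1+\varepsilon_k/8.
\end{equation}
Indeed, on the initial part of $I_k$ where $Y'\ge1/2$, we have $Z'\le1+\varepsilon_k(1-Y')\le3Y'$, hence $B\ge Y/4$. The integral of $qY$ over this part equals $1/2$. Since $\ell\ge R$, the claim follows.

Define $\theta\in(0,\pi/2)$ by $\tan^2\theta=\hat r/\zeta$, and put
$$\nu_k:=u_k\cos\theta-e_{k+1}\sin\theta,\qquad d:=u_k\sin\theta+e_{k+1}\cos\theta.$$
On $I_k$ we set
\begin{equation}\label{curve}
X:=\ell p+\frac JR\big(Y\cos\theta\,\nu_k+Z\sin\theta\,d\big)=\ell p+Uu_k+Ve_{k+1},
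\end{equation}
where
$$U=\frac JR(Y\cos^2\theta+Z\sin^2\theta)\ge0,\qquad V=\frac JR(Z-Y)\sin\theta\cos\theta\ge0.$$
Position and velocity match at $\sigma_k^-$. Since $\varepsilon_k\tan^2\theta\le1$, we have $U''\le0$. The choice of $\theta$ gives $[U](\sigma_k^+)=0$. Hence $U/\ell$ is nondecreasing on $I_k$ and stationary at $\sigma_k^+$.

Write $\ell p+Uu_k=\alpha a_k+\beta e_k$. Then $\alpha''=-U''\sin\varphi_k\ge0$ and $\beta''=U''\cos\varphi_k\le0$. In particular, $\alpha$ remains positive and nondecreasing, and the ratio $\beta/\alpha=\tan(\varphi_k+\arctan(U/\ell))$ is nondecreasing.

At $\sigma_k^+$ write $\ell p+Uu_k=\tilde\alpha a_{k+1}$, with $\|a_{k+1}\|=1$ and $\tilde\alpha\ge\ell$. Because $U/\ell$ is stationary there, the derivative of $\ell p+Uu_k$ equals $(\ell'/\ell)\tilde\alpha a_{k+1}$. So \eqref{inv} holds with $k+1$ in place of $k$, and the new value of $J$ is
$$\frac{\tilde\alpha}\ell R[V]=\frac{\tilde\alpha}\ell J(\zeta+\hat r)\sin\theta\cos\theta\ge J\sqrt{\hat r\zeta}.$$
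If $\hat r\le2$, then $\hat r\zeta\ge(1+\varepsilon/8)r_k\ge1$ by \eqref{kick}. Otherwise $(\hat r\zeta)^2\ge2r_k$. In both cases $\sqrt{\hat r\zeta}\ge((1+\varepsilon/8)r_k)^{1/4}$. This completes the induction and gives (ii), as well as all of (i) except $X\in K$.

Let $\pi_k$ be the orthogonal projection onto $\spn\{e_0,\dots,e_k\}$. For each $j$, the vector $\pi_{j-1}a_{j+1}$ is a positive multiple of $a_j$. Hence $\pi_ka_j$ for $j>k$, and $\pi_kX(\sigma)$ for $\sigma\ge\sigma_k^+$, are positive multiples of $a_{k+1}$. We conclude that
\begin{equation}\label{ratio}
\pi_kX=\alpha a_k+\beta e_k\mbox{ with }\alpha>0\mbox{ and }\beta/\alpha\mbox{ nondecreasing, for all }\sigma\ge\sigma_{k-1}^+.
\end{equation}

\emph{Step 2: the cone and the function.} With the quantities belonging to $I_k$, put
$$m_k:=\nu_k\sin\theta-\tfrac14d\cos\theta=\tfrac34\sin\theta\cos\theta\,u_k-\big(\sin^2\theta+\tfrac14\cos^2\theta\big)e_{k+1}$$
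and $s_k:=4\varepsilon_k/\cos^2\theta$. Then $\|m_k\|\le1$ and $s_k\le12\varepsilon\le1$. Define
$$C_k:=\{x:\ip{\nu_k}x\le0\},\quad h_k(x):=\frac{s_k}2\ip{m_k}x_+^2,\quad C:=\bigcap_kC_k,\quad h:=\sum_kh_k.$$

Let $b_k$ be obtained from $a_{k+1}$ by a rotation through $\pi/2$ in the oriented plane $\spn\{a_k,e_k\}$. For $j>k$ it is orthogonal to $a_j$ and $e_j$, so the vectors $b_k$ are orthonormal. The unit vector $u_k$ lies between $e_k$ and $b_k$, which form an acute angle. Its coefficients with respect to $e_k$ and $b_k$ therefore have sum of squares at most $1$. It follows that
$$\sum_k\ip{m_k}x^2\le\sum_k\big(\ip{e_k}x^2+\ip{b_k}x^2+\ip{e_{k+1}}x^2\big)\le3\|x\|^2.$$
Thus $h$ is finite and differentiable, and $\nabla h$ is $36\varepsilon$-Lipschitz continuous.

\emph{Step 3: a single collision.} On $I_k$ we have $\nabla h_k(X)=s_k\frac JRB\sin\theta\cos\theta\,m_k$. Therefore
$$\ip{\nu_k}{X-\nabla h_k(X)}=\frac JR\cos\theta\,(Y-s_kB\sin^2\theta)\ge0,$$
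and so
\begin{equation}\label{proj}
P_{C_k}(X-\nabla h_k(X))=\ell p+\frac JR(Z+\varepsilon_kB)\sin\theta\,d.
\end{equation}
Comparison with \eqref{curve} shows that on $I_k$ the curve solves the equation in \eqref{red} with $(C_k,h_k)$ in place of $(C,h)$.

Next, $[Z+\varepsilon_kY]\ge1-\varepsilon_k\hat r\ge0$. Since $Y(\sigma_k^+)=0$, this gives
$$0\le\frac Z\ell\le\frac{Z+\varepsilon_kB}\ell\le\frac{Z+\varepsilon_kY}\ell\le\frac{Z(\sigma_k^+)}{\ell(\sigma_k^+)}\quad\mbox{on }I_k.$$
Hence the point \eqref{proj} is a nonnegative combination of $X(\sigma_k^-)$ and $X(\sigma_k^+)$. Likewise, for $\sigma\in I_k$ the point $X(\sigma)$ is a nonnegative combination of these two vectors and $\nu_k$.

\emph{Step 4: different collisions do not interact.} We claim that
\begin{equation}\label{free}
\ip{\nu_k}{X(\sigma)}\le0\quad\mbox{and}\quad\ip{m_k}{X(\sigma)}\le0\qquad\mbox{for }\sigma\notin(\sigma_k^-,\sigma_k^+).
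\end{equation}
Both $\nu_k$ and $m_k$ are positive combinations of $u_k$ and $-e_{k+1}$.

At $\sigma_k^+$ the claim follows from $Y=0$. For $\sigma\ge\sigma_k^+$, relation \eqref{ratio} with index $k+1$ shows that $\pi_{k+1}X(\sigma)$ is a nonnegative combination of $X(\sigma_k^+)$ and $e_{k+1}$. This gives \eqref{free} for these $\sigma$.

For $\sigma\le\sigma_k^-$ we have $\ip{e_{k+1}}X=0$, so it suffices to show $\ip{u_k}X\le0$. On $[\sigma_{k-1}^+,\sigma_k^-]$ this follows from \eqref{ratio}. Let $k\ge2$. For $\sigma\le\sigma_{k-1}^-$ it follows from $\ip{e_k}X=0$ and $\ip{a_k}X\ge0$. On $I_{k-1}$ it then follows from the last statement of Step 3, because $\ip{a_k}{\nu_{k-1}}\ge0$ and $\ip{e_k}{\nu_{k-1}}<0$ imply $\ip{u_k}{\nu_{k-1}}\le0$. The claim is proved.

By \eqref{free}, $X\in K$ outside the interiors of the arches, and there the bracket in \eqref{red} vanishes. On $I_k$, \eqref{free} gives $\nabla h(X)=\nabla h_k(X)$. Since $X(\sigma_k^\pm)\in C$, the point \eqref{proj} belongs to $C\subseteq C_k$, so it is also the projection onto $C$. Thus $X$ solves \eqref{red}, and (i) holds.

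Finally, let $J_0(\sigma_1^+-\sigma_0)\le1$ and $y=e_0-\xi e_1$ with $\xi\in[0,1]$. Clearly $\ip{u_1}y\le0$. On $[\sigma_0,\sigma_1^+]$ we have $\alpha\ge1$ and $\beta\le J_0(\sigma-\sigma_0)\le1$, so $\ip{a_2}y\ge0$. For every $k\ge2$ this gives $\ip{a_k}y\ge0$, hence $\ip{u_k}y\le0$. Therefore $y\in K$.
\end{proof}

We now return to \eqref{gp} under the normalization \eqref{norm}, with $s\le2$. The longest phase with little damping up to time $T$ is measured by
$$W(T):=\max\left\{s\int_{t_1}^{t_2}\lambda\ :\ 0\le t_1\le t_2\le T,\ \int_{t_1}^{t_2}\gamma\le1\right\}.$$
The function $W$ is continuous and nondecreasing, and $W(T)\le2T$.

\begin{lemma}\label{amp}
There is an absolute constant $c_1>0$ such that the following holds. Assume \eqref{norm} and $s\le2$. Let $T>0$, $\kappa\ge\max\{4,4TW(T)\}$ and $\mu=s/\kappa$.
\begin{enumerate}
\item[(i)] The solution of $\ddot w+\gamma\dot w+\mu\lambda w=0$, $w(0)=1$, $\dot w(0)=0$, is nonincreasing and at least $1/2$ on $[0,T]$.
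\item[(ii)] Let $W(T)\ge6000$. Then there are a polyhedral cone $C$ in a Euclidean space, a $\mu$-strongly convex function $g$ with $s$-Lipschitz continuous gradient and $\nabla g(0)=0$, and a point $u_0\in C\setminus\{0\}$, such that the trajectory of \eqref{gp} with $v_0=0$ satisfies
$$x(T)\in C,\qquad z(T)=(1-\mu)x(T),\qquad\|x(T)\|^2\ge\frac{\exp(c_1W(T))}{200T^4}\|u_0\|^2.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W=W(T)$.

(i) As long as $w\ge0$, the function $w$ is nonincreasing and
$$-\dot w(t)=\mu\int_0^t\lambda(\tau)w(\tau)\exp\Big(-\int_\tau^t\gamma\Big)d\tau\le\frac W\kappa\sum_{k\ge0}e^{-k}\le\frac1{2T}.$$
Here we split $[0,t]$ according to the integer part of $\int_\tau^t\gamma$. The assertion follows.

(ii) Note that $T\ge1$ and $\mu\le1/2$. Let $[t_1,t_2]$ attain the maximum defining $W$. Put
$$D(t):=\exp\int_{t_1}^t\gamma,\qquad\sigma(t):=\int_{t_1}^t\frac{d\tau}{D(\tau)w(\tau)^2},\qquad q:=(1-\mu)\lambda D^2w^4.$$
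We regard $q$ as a function of $\sigma$ and denote derivatives with respect to $\sigma$ by primes. The classical Liouville substitution $x=wX$ gives
\begin{equation}\label{liou}
\ddot x+\gamma\dot x+\mu\lambda x=\frac1{Dw}\frac d{dt}\big(Dw^2\dot X\big)=\frac{X''}{D^2w^3}.
\end{equation}
With $S:=\sigma(t_2)$, we have
$$S\le4T,\qquad q\le9\mbox{ on }[0,S],\qquad\int_0^Sq\,d\sigma=(1-\mu)\int_{t_1}^{t_2}\lambda Dw^2\,dt\ge\frac W{8s}.$$

\emph{Step 1: creating a velocity after time $t_1$.} Let $\delta:=s/4$. We construct a solution $\xi=w\Xi$ of
\begin{equation}\label{seed}
\ddot\xi+\gamma\dot\xi+\lambda\big(\mu\xi+(1-\mu)\delta\min\{\xi,1\}\big)=0,\qquad\dot\xi(0)=0.
\end{equation}
On $[0,t_1]$ define $\Xi$ by
$$\frac d{dt}\big(Dw^2\dot\Xi\big)=-(1-\mu)\delta\lambda Dw,\qquad\dot\Xi(0)=0,\qquad\Xi(t_1)=1/w(t_1).$$
Since $D$ is nondecreasing, $0\le-\dot\Xi(t)\le2t$, so $1\le\Xi\le3T^2$. The function $\xi$ is nonincreasing with $\xi(t_1)=1$. By \eqref{liou}, it solves \eqref{seed} on $[0,t_1]$.

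After $t_1$, continue $\Xi$ as a solution of $\Xi''+\delta q\Xi=0$ up to its first zero $\sigma_0$. Then $0\le\xi\le1$ on this part, and \eqref{seed} still holds. By Lemma \ref{osc}(i), applied to $\delta q$, the zero exists in $(0,S)$ and $\int_0^{\sigma_0}q\le80/s$. By concavity, $-\Xi'(\sigma_0)\ge1/(4T)$. Set
$$b:=\min\left\{\frac1{3T^2},\frac1{4T|\Xi'(\sigma_0)|}\right\},\qquad J_0:=b|\Xi'(\sigma_0)|.$$
Then $0\le b\Xi\le1$ and $1/(12T^3)\le J_0\le1/(4T)$.

\emph{Step 2: the collisions.} Put $\varepsilon:=s/72$ and $n:=\lfloor W/(200s)\rfloor\ge W/(400s)$. Since $W\ge6000$,
$$\int_{\sigma_0}^{S-1}q\ge\frac{W/8-98}s>20(n+1).$$
Lemma \ref{osc}(ii) gives $n$ consecutive arches in $[\sigma_0,S-1]$ with
$$\prod_k(1+\varepsilon/8)r_k\ge(4T)^{-1/2}\exp(n\varepsilon/16).$$
Discard those with $(1+\varepsilon/8)r_k<1$; this can only increase the product. Apply Lemma \ref{chain} to the remaining arches, with $\Sigma=[\sigma_0,\sigma(T)]$, to obtain $C$, $h$, $K$ and $X$. The hypothesis of part (iii) of that lemma holds, since $J_0S\le1$.

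\emph{Step 3: the problem and its trajectory.} Let $H$ be the convex function on $\R$ with $H(0)=0$ and derivative $H'(y)=\delta\min\{y_+,b\}$. Define
$$g(x):=\frac\mu2\|x\|^2+(1-\mu)\big(h(x)+H(-\ip{e_1}x)\big).$$
This function is $\mu$-strongly convex, and $\nabla g(0)=0$. The Lipschitz constant of $\nabla g$ is at most $\mu+36\varepsilon+\delta\le s$. Consider the continuously differentiable curve
$$x:=\begin{cases}w\,(e_0-b\Xi e_1)&\mbox{for }\sigma\le\sigma_0,\\ wX&\mbox{for }\sigma\ge\sigma_0.\end{cases}$$
It starts at rest, and $1\le\|x(0)\|^2\le2$.

For $\sigma\le\sigma_0$, Lemma \ref{chain}(iii) gives $x\in K$, hence $\nabla h(x)=0$. Since $0\le H'(b\xi)\le b\xi\le w$, it also gives
$$x-\nabla g(x)=(1-\mu)\big(we_0-(b\xi-H'(b\xi))e_1\big)\in K.$$
Thus $G(x)=\nabla g(x)$, and \eqref{gp} follows from \eqref{seed} and the equation of $w$.

For $\sigma\ge\sigma_0$ we have $\ip{e_1}x\ge0$, so the term with $H$ has zero gradient. By positive homogeneity,
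$$G(x)=\mu x+(1-\mu)w\big[X-P_C(X-\nabla h(X))\big].$$
Now \eqref{gp} follows from \eqref{red} and \eqref{liou}. At time $T$ we have $x(T)\in K$, so $z(T)=(1-\mu)x(T)$.

Let $\overline\sigma\le\sigma(T)-1$ be the right endpoint of the last remaining arch, or $\sigma_0$ if there is none. By Lemma \ref{chain}(i), $X$ has constant velocity and nondecreasing norm after $\overline\sigma$. Together with Lemma \ref{chain}(ii), this yields
$$\|X(\sigma(T))\|^2\ge|X(\overline\sigma)\wedge X(\sigma(T))|\ge|X(\overline\sigma)\wedge X'(\overline\sigma)|\ge J_0(4T)^{-1/8}\exp(n\varepsilon/64).$$
Since $w(T)\ge1/2$, the stated estimate follows with $c_1:=1/(400\cdot72\cdot64)$.
\end{proof}

The first main result of this section limits all uniform exponential estimates for \eqref{gp}, and hence for \eqref{sys}.

\begin{theorem}\label{strong}
There is an absolute constant $c>0$ with the following property. Let $\rho>0$, $\kappa=L/\rho\ge4$, $0<\eta\le2/L$ and $M\ge1$. Let $\gamma\ge0$ be locally integrable and let $\lambda$ be measurable with $0\le\lambda\le\overline\lambda$. Put
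$$T:=\frac{c\,\kappa}{\overline\lambda^{1/2}\ln(M\kappa)}.$$
Then there are a polyhedral cone $C$ in a Euclidean space, a $\rho$-strongly convex function $g$ with $L$-Lipschitz continuous gradient and minimizer $x^*$ over $C$, and a point $u_0\in C\setminus\{x^*\}$, such that the trajectory of \eqref{gp} with $v_0=0$ has one of the following properties:
\begin{enumerate}
\item[(i)] $\|x(t)-x^*\|\ge\frac12\|u_0-x^*\|$ for every $t\in[0,T]$;
\item[(ii)] $\|x(t)-x^*\|>M\|u_0-x^*\|$ for some $t\in[0,T]$.
\end{enumerate}
In particular, suppose that $r\ge0$ and that $\|x(t)-x^*\|\le M\exp(-rt)\|u_0-x^*\|$ holds for all such problems, all trajectories starting at rest in $C$ and all $t\ge0$. Then
$$r\le\overline\lambda^{1/2}\,\frac{\ln(2M)\ln(M\kappa)}{c\,\kappa}.$$
\end{theorem}

\begin{proof}
Put $W_0:=\ln(M\kappa)/(4c)$, so that $4TW_0=\kappa$. For a sufficiently small absolute constant $c$ we have
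$$W_0\ge6000,\qquad T\le\kappa,\qquad\exp(c_1W_0)>200\kappa^4M^2.$$
If $W(T)\le W_0$, take $C=\R$, $g(x)=\mu x^2/2$ and $u_0=1$. Then (i) follows from Lemma \ref{amp}(i). Otherwise $W(T')=W_0$ for some $T'<T$, and Lemma \ref{amp}(ii), applied with $T'$, gives (ii).

An exponential estimate as in the last statement excludes (ii). Then (i) at time $T$ gives $rT\le\ln(2M)$.
\end{proof}

When no lower bound on the modulus of strong convexity is prescribed, we obtain a bound at any given time, with no assumption on the earlier behavior of the trajectories.

\begin{theorem}\label{convex}
There is an absolute constant $c>0$ with the following property. Let $L>0$ and $0<\eta\le2/L$. Let $\gamma\ge0$ be locally integrable, let $\lambda$ be measurable with $0\le\lambda\le\overline\lambda$, and let $\tau:=\overline\lambda^{1/2}T\ge2$. Then there are a polyhedral cone $C$ in a Euclidean space, a convex function $g$ with $L$-Lipschitz continuous gradient and a unique minimizer $x^*$ over $C$, and a point $u_0\in C\setminus\{x^*\}$, such that the trajectory of \eqref{gp} with $v_0=0$ satisfies $x(T)\in C$ and
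$$\min\{g(x(T)),g(z(T))\}-g(x^*)\ge c\,\frac{L\|u_0-x^*\|^2}{\tau\ln\tau}.$$
\end{theorem}

\begin{proof}
Under \eqref{norm} we have $T=\tau$. Let $W_0$ be a sufficiently large absolute multiple of $\ln T$, so that $W_0\ge6000$ and $\exp(c_1W_0)\ge200T^5$.

If $W(T)\le W_0$, take $\kappa=4TW_0$, $C=\R$, $g(x)=Lx^2/(2\kappa)$ and $u_0=1$. Lemma \ref{amp}(i) gives $\|x(T)\|^2\ge\|u_0\|^2/4$. Otherwise take $\kappa=8T^2\ge4TW(T)$ and the problem of Lemma \ref{amp}(ii), for which $\|x(T)\|^2\ge T\|u_0\|^2$.

In both cases $x^*=0$, $g-g(0)\ge\frac L{2\kappa}\|\cdot\|^2$ and $\|z(T)\|\ge\|x(T)\|/2$. The left-hand side of the asserted inequality is therefore at least $L\|u_0\|^2/(128TW_0)$.
\end{proof}

Finally, we treat small or vanishing damping. This includes $\gamma(t)=\alpha/(t+t_0)$ with $\alpha,t_0>0$, which accelerates \eqref{hb} when $\alpha\ge3$.

\begin{theorem}\label{vanish}
Let $L>0$, $0<\eta\le2/L$, and let $\lambda>0$ be constant. Let $\gamma\ge0$ be locally integrable with
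$$\limsup_{t\to+\infty}\gamma(t)<10^{-5}\sqrt\lambda\,\eta L.$$
Then there are a closed convex cone $C\subseteq\ell^2$ and a convex function $g$ with $L$-Lipschitz continuous gradient, attaining its minimum at $0$, such that \eqref{gp} has an unbounded trajectory.
\end{theorem}

\begin{proof}
Use the substitution \eqref{liou} with $\mu=0$, $w\equiv1$ and $t_1=0$, so that $q=D^2$. It turns \eqref{gp} with $g=h$ into \eqref{red}, and the equation $\ddot y+\gamma\dot y+y=0$ into \eqref{hill}.

Choose $T_0$ such that $\gamma\le10^{-5}s$ on $[T_0,+\infty)$. Let $y\ne0$ solve the scalar equation with $y(T_0)=0$. After $T_0$, the polar angle $\vartheta$ of $(\dot y,y)$ satisfies
$$\dot\vartheta=1+\gamma\sin\vartheta\cos\vartheta\in[\tfrac12,\tfrac32].$$
Hence the subsequent zeros $T_1<T_2<\dots$ of $y$ tend to infinity, and $T_k\le T_0+2\pi k$. The function $D^2(\dot y^2+y^2)$ has derivative $2\gamma D^2y^2\ge0$. All arches between these zeros therefore have restitution at least $1$.

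Lemma \ref{chain}, with $\sigma_0=0$, $J_0=1$ and $\varepsilon=s/36$, gives a problem and a trajectory with
$$D(T_k)\|x(T_k)\|\|\dot x(T_k)\|\ge(1+\varepsilon/8)^{k/4}\ge\exp(sk/2304).$$
Since $D(T_k)\le D(T_0)\exp(2\pi\,10^{-5}sk)$, the product $\|x(T_k)\|\|\dot x(T_k)\|$ grows exponentially in $k$. If $x$ were bounded, then $G(x)$ would be bounded and $\|\dot x(t)\|$ would grow at most linearly in $t$, a contradiction.
\end{proof}

\begin{remark}
By Remark \ref{tight}, constant parameters match Theorem \ref{strong}, and the bound for $z(T)$ in Theorem \ref{convex}, up to the logarithmic factors. We do not know whether these factors can be removed. The dimension of the examples in these two theorems is $O(1+\overline\lambda^{1/2}T)$. The results of this section do not cover step sizes that vary in time or exceed $2/L$, nor parameters chosen by feedback from the trajectory.
\end{remark}

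\end{document}
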